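# How to Securely Compute Any Function of Finite Correlated Sources without Paying for Their Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users observe i.i.d. copies of correlated finite-valued sources $X$ and $Y$, and a third wants $Z=f(X,Y)$. The users are honest-but-curious, and none should learn more than its own data or output reveals. Data, Dey, Mishra and Prabhakaran (2014) used linear codes to find the optimal rates for the XOR of a doubly symmetric binary source. We show that the benefit of correlation does not depend on algebraic structure. For every source and every $f$, communication and randomness rates $O(H(X|Y)+H(Y|X)+H(Z))$ suffice, with an absolute constant, vanishing block error and vanishing total leakage. If $f$ is *reduced* (for a source with full support, its table has no repeated row or column), the total communication is optimal within a factor of 17.

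If only the symbol error rate and the leakage rate must vanish, we determine all the rates for reduced functions to within $3H(Z)$. Under the same criteria we extend this to many sources and a non-colluding receiver, where the communication-for-omniscience region appears. Finally, amortization can save an exponential factor. For some sources and Boolean functions, rate $O(\log D)$ is achievable, while a single instance with error $1/4$ and sufficiently small leakage needs $\Omega(\sqrt D)$ bits in the worst case.

## I. Introduction

Three users joined by private links can compute any function of their data so that no single user learns anything extra [1], [2]. How much communication and randomness this takes is poorly understood.

Data, Dey, Mishra and Prabhakaran [3] posed the question as one of distributed source coding. Alice and Bob observe $X^n$ and $Y^n$, Charlie wants $Z_j=f(X_j,Y_j)$ for every $j$, and error and leakage must vanish as $n$ grows. For the XOR of a doubly symmetric binary source, they showed that rate $H(Z)$ on each link and for randomness is necessary and sufficient. This can be far below $H(X)$. The saving comes from the linear codes of Körner and Marton [4], under which the part shared by the two sources cancels.

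For general functions, outer bounds were given in [5] and shown to be tight in particular examples. The general problem was left open (see also [6]). These outer bounds can stay small when the sources are large and strongly correlated. In contrast, the costs of the general protocols we know of grow with the input length. They are proportional to circuit size in [1], and quasi-polynomial in the input length in the recent work [7].

We show that the saving of [3] is available for every function. A constant multiple of $H(X|Y)+H(Y|X)+H(Z)$ always suffices, however large $I(X;Y)$ is. For example, let $X$ be uniform on $\{0,1\}^k$, and obtain $Y$ by flipping each bit with probability $1/(k\log k)$. Then *every* Boolean function of these $2k$ bits can be securely computed with $O(1)$ bits per instance.

The difficulty is that nobody may use the correlation in the usual way. Bob could decode a Slepian–Wolf message from Alice, but he must not see it, and Charlie has no side information. Our scheme has Alice and Bob cut their data into strings of length $K$. Each sends about $2^{KI(X;Y)}$ strings as an *unordered* list. Discarding the order saves $I(X;Y)$ bits per symbol on both links at once, and Charlie can still pair most of the strings by joint typicality. He evaluates $f$ on the pairs and secret-shares the values between Alice and Bob, who restore the order.

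Some pairs will be missed or mismatched, and Charlie cannot ask about them without leaking information. We repair them obliviously by listing the data a second time in a transverse arrangement. A secret shuffle then hides the data from Charlie.

We also prove that such rates cannot be attained one instance at a time. The lower bound holds for arbitrary interactive protocols. To our knowledge, it gives the first exponential gap between single-instance and amortized cost in this model when both may err.

Among related works, [8] and [9] study secure sums, and [10] studies amortization in secure computation. Communication for omniscience [11] also appears in [12], where a function is hidden from an outside eavesdropper. We borrow several ideas. Compressing a list by discarding its order is studied in [13]. Pairing correlated lists is database alignment, for which Shirani, Garg and Erkip [14] found the threshold $I(X;Y)$; exact alignment has a different threshold [15]. Our repair step resembles the decoding of a product code [16]. Shuffling before opening [17], masking counts with dummies [18] and shortening a key by sampling [19], [20] are known devices. Our three-user outer bound is essentially that of [5], and we prove it here under weaker requirements on the protocol.

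## II. Problem Definition and Statement of Results

Alice, Bob and Charlie are users 1, 2 and 3. The pairs $(X_j,Y_j)$ are i.i.d. with law $p$ on a finite set $\mathcal X\times\mathcal Y$, and $Z_j=f(X_j,Y_j)$. Logarithms are to base 2. We write
$$a=H(X|Y),\qquad b=H(Y|X),\qquad h=H(Z).$$

Protocols are as in [3]. The users have independent private randomness and interact over pairwise private links. Each message belongs to a prefix-free code determined by the earlier messages on its link. At the end Charlie outputs $\hat Z^n$. Let $M_{ij}$ be the transcript of link $ij$, $M_i$ the transcripts seen by user $i$, and $M$ all the transcripts. The rate of a link is its expected number of bits divided by $n$, which is at least $H(M_{ij})/n$ [3]. The randomness rate is $H(M|X^n,Y^n)/n$.

**Definition 1.** The region $\mathcal R$ is the closure of the set of quadruples $(R_{13},R_{23},R_{12},\rho)$ that bound the rates of a sequence of protocols for which $P(\hat Z^n\ne Z^n)$ and the leakages
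$$I(M_1;Y^n|X^n),\qquad I(M_2;X^n|Y^n),\qquad I(M_3;X^n,Y^n|Z^n)$$
tend to zero. The *weak* region $\mathcal R_w\supseteq\mathcal R$ requires only that $\frac1n\sum_jP(\hat Z_j\neq Z_j)\to0$ and that the leakages be $o(n)$.

Thus $\mathcal R$ is the region defined in [3].

**Definition 2.** The pair $(p,f)$ is *reduced* if the following holds, and also holds with $X$ and $Y$ interchanged. Whenever $x\ne x'$ and $p(x,y)p(x',y)>0$ for some $y$, there is such a $y$ with $f(x,y)\neq f(x',y)$.

**Theorem 1.** *For every finite source $p$ and every function $f$,*
$$(2a+4h,\ \ 2b+4h,\ \ 2a+2b+5h,\ \ 2a+2b+8h)\in\mathcal R,\tag{1}$$
$$(a+2h,\ \ b+2h,\ \ a+b+h,\ \ a+b+2h)\in\mathcal R_w.\tag{2}$$
*In both cases the leakage to Alice and to Bob is exactly zero.*

*Every point of $\mathcal R_w$ has $R_{13}+R_{23}\ge h$. If $(p,f)$ is reduced, it also has*
$$R_{13}\ge a,\qquad R_{23}\ge b,\qquad \min(R_{12},\rho)\ge a+b-h.\tag{3}$$

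*Remark 1.* For reduced $(p,f)$, the least total communication rate in $\mathcal R$ lies between $\max(a+b,h)$ and $17\max(a+b,h)$.

*Remark 2.* If $Z=XY$ in a finite group, abelian or not, then $a,b\le h$. So for every source on every finite group, the least total rate lies between $H(Z)$ and $21H(Z)$.

Next let there be $m\geq2$ data holders with finite sources $X_1,\dots,X_m$, and let Charlie want $Z=f(X_1,\dots,X_m)$. Every two users share a link. In the rest of the paper, $S$ ranges over nonempty proper subsets of the data holders unless stated otherwise, and $M_S$ denotes the transcripts that $S$ sees. *Weak security* means vanishing symbol error rate, $I(M_S;X^n_{S^c}|X^n_S)=o(n)$ for every $S$, and leakage $o(n)$ to Charlie alone.

The omniscience region of [11] is
$$\mathcal R_{CO}=\Big\{(R_1,\dots,R_m):\ \sum_{i\in S}R_i\ge H(X_S|X_{S^c})\ \text{ for all }S\Big\}.$$
Let $R_{CO}$ be the least coordinate sum in this region.

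**Theorem 2.** *(i) Let $(R_i)\in\mathcal R_{CO}$ have sum $R$. Every $f$ can be computed with weak security at rates arbitrarily close to the following: $R_i+2h$ between user $i$ and Charlie, $R+h$ between user 1 and each other data holder, zero on the remaining links, and $R+2(m-1)h$ for randomness.*

*(ii) Suppose that for every $S$, the function $f$ is reduced as a function of $(X_S,X_{S^c})$. Then, for any weakly secure sequence of protocols, the rates of Charlie's links lie in $\mathcal R_{CO}$ and $\rho\ge R_{CO}-h$.*

The last theorem concerns three users again.

**Theorem 3.** *For every sufficiently large even $D$, there are a finite source with $a,b\le\log D$, a Boolean function $f$, and a number $\varepsilon_D>0$ with the following property. Every protocol for $n=1$ with error probability at most $1/4$, and with leakage at most $\varepsilon_D$ to each of Alice and Bob, sends more than $\sqrt D/50$ bits in some execution.*

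*Remark 3.* By (1), the same problem has rates $O(\log D)$ in $\mathcal R$. Without privacy, even one instance takes only $O(\log D)$ bits. Theorem 3 is proved in the Appendix.

*Remark 4.* We do not know whether the factor 2 on $a$ and $b$ in (1) is necessary. We claim no optimality for pairs that are not reduced, and no computational efficiency.

We use a standard property of protocols. For fixed data, the probability of a partial transcript is a product of one factor per user, and each factor depends only on that user's data and view. Consequently, given its data and view, a user's next message or output is independent of the other data and earlier messages. The same holds when several users are merged into one. We call this the *product property*.

## III. Proof of Achievability

Subsections A and B prove (1). Subsection C proves Theorem 2(i), whose case $m=2$ is (2). To *share* a bit string means to split it into uniformly random strings whose XOR is that string.

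### A. Exact computation with privacy against Alice and Bob

**Lemma 1.** *For every $\varepsilon>0$ there are block lengths $n_k\to\infty$, with $n_{k+1}/n_k$ bounded, and protocols with fixed message lengths that do not use link 12, such that:*

1. *Charlie recovers $Z^{n_k}$ with error probability $n_k^{-\omega(1)}$.*
2. *Links 13 and 23 have rates at most $2a+2h+\varepsilon$ and $2b+2h+\varepsilon$. On each link, Charlie's messages account for at most $h+\varepsilon$.*
3. *Alice and Bob are deterministic. For every value of the data, the bits received by either one of them are independent and uniform.*

*Proof.* **Cells and lines.** Fix a small $\delta>0$. A pair of strings $(x,y)$ of length $K$ is $\delta$-typical if $-\frac1K\log p(\cdot)$ is within $\delta$ of the corresponding entropy for each of $x$, $y$, $(x,y)$ and $f(x,y)$. Let $\Lambda\geq 1$ bound $-\log p(x,y)$ over single symbols in the support, and put $\gamma=\delta/(3\Lambda)$.

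A *cell* consists of $\ell$ source pairs, and it is *bad* if it is not $\delta$-typical. Fix $\ell\ge1/\delta$ so that a cell is bad with probability at most $\gamma/2$. A *line* consists of $k$ cells, so it has length $K=k\ell$. We call a line *typical* if it is $2\delta$-typical. Each symbol's log-probability deviates from its mean by at most $\Lambda$. Hence
$$\text{a line with at most }3\gamma k\text{ bad cells is typical.}\tag{4}$$

Put $I=I(X;Y)$, $g=\lceil2^{K(I-7\delta)}\rceil$ and $n_k=gk^2\ell$. Arrange the data as $g$ tables of $k\times k$ cells. For each $i$, the $i$th rows of all the tables form a *group* of $g$ independent lines, and so do the $i$th columns. Different row groups are independent, and so are different column groups.

**Lists.** In each group, Alice replaces her half of a line by a blank if its probability is below $2^{-K(H(X)+2\delta)}$. This leaves at most $B=2^{K(H(X)+2\delta)}+1$ possible values. She sorts her $g$ values, breaking ties by table number. Describing the sorted list takes at most
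$$g\log\big(e(1+B/g)\big)+1\le g\big(K(a+9\delta)+O(1)\big)$$
bits. Bob does likewise.

From the two lists, Charlie forms a bipartite graph on the list positions. He joins two positions when their entries form a typical line. An edge is *true* if its two ends come from the same line, and *false* otherwise.

A typical line $(x,y)$ satisfies $p(y)\le2^{-K(I-6\delta)}p(y|x)$. So, given Alice's half of one line, each other line independently produces a false edge at its position with probability at most $2^{-K(I-6\delta)}$. The same holds on Bob's side. Therefore
$$P(\text{a given half-line has at least }j\text{ false edges})\le2^{-K\delta j}.\tag{5}$$

Call a line *good* if it is typical and neither of its positions has a false edge. Equivalently, it has a true edge and that edge is isolated. By (5), a line is good with probability $1-o(1)$ as $k\to\infty$.

Let $\Delta=\lceil\sqrt k\rceil$, and let $\mathcal E$ be the event that the following hold:

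- All $2k$ graphs have maximum degree at most $\Delta$.
- In every table, at most $\gamma k$ rows are not good, and at most $\gamma k$ columns are not good.
- In every table, at most $\gamma k$ rows contain more than $\gamma k$ bad cells.

Each of the three counts in a table is a sum of $k$ independent indicators, with means at most some $\eta_k\to0$. Thus
$$P(\mathcal E^c)\le4kg\,2^{-K\delta\Delta}+3g\,2^k\eta_k^{\gamma k}=2^{-\omega(k)}.$$
This is $n_k^{-\omega(1)}$, because $\log n_k=O(k)$.

**Two operations.** In a *pull*, Charlie chooses a matching in the graph of a group, and a $w$-bit string for each of its edges. He shares each string between the two ends of its edge. He gives independent uniform strings to all unmatched positions. Each user receives the strings in list order and returns them in table order. For every line whose true edge is in the matching, the XOR of the two returned strings is the string of that edge.

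In a *push*, Charlie shares one $w$-bit string per line in table order, and the users return the shares in list order. If a line has a true edge, the XOR at the two ends of that edge is the string of that line.

Each operation costs $2w$ bits per line on each link, half of them sent by Charlie. Whatever Charlie chooses, each user receives fresh uniform bits.

**The protocol.**

1. Alice and Bob send their lists for all row groups and all column groups.
2. Along the isolated edges of the row graphs, Charlie pulls the index of $f(x,y)$ among the $z$-strings of typical lines. Here $w=\lceil K(h+2\delta)\rceil$.
3. Along the isolated edges of the column graphs, he pulls $k$ bits indicating which cells are bad. He *flags* a row if more than $2\gamma k$ of its cells are reported bad.
4. He properly colours the edges of each row graph with $\Delta$ colours, using König's theorem. For each colour he makes a one-bit pull. Its matching consists of all isolated edges, which carry 0, and the other edges of that colour, which carry 1. (If a degree exceeds $\Delta$, he uses empty matchings.) He *marks* each row that is flagged or receives a 1.
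5. For each column, he pushes the $k$-bit indicator of the marked rows of its table. At each isolated edge of a column graph, he reads the resulting XOR as a set of indices. He then pulls that edge's cells at the first $\lfloor2\gamma k\rfloor$ of these indices, padded to a fixed length.
6. For each row, Alice sends the colour of her half in a fixed colouring that separates any two strings differing in at most $2\gamma k$ cells. Greedy colouring needs at most $2^k|\mathcal X|^{2\gamma K}$ colours. Bob does likewise.

**Correctness.** Assume $\mathcal E$ and fix a table. The reports of Step 3 are correct in all good columns, so each row has at most $\gamma k$ wrong reports. A flagged row therefore has more than $\gamma k$ bad cells, and there are at most $\gamma k$ such rows. An unflagged row has at most $3\gamma k$ bad cells, so it is typical by (4).

A good row receives only zeros in Step 4. A typical row that is not good has a true edge that is not isolated, so it receives a 1. It follows that every row that is not good is marked, and that at most $2\gamma k$ rows are marked.

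Step 2 gives Charlie the correct output on all unmarked rows. Step 5 gives him every cell that lies in a marked row and a good column. He thus knows each marked row up to $\gamma k$ wrong cells. Step 6 then determines the row, and he evaluates $f$ on it.

**Rates.** On link 13, Step 1 costs $2a+O(\delta)+o(1)$ per symbol, and Step 2 costs $2h+O(\delta)+o(1)$. The other steps cost $O(1/\ell+\gamma+\Delta/K)=O(\delta)+o(1)$, with constants depending only on the alphabets. Link 23 is symmetric. Take $\delta$ small and $k$ large. ∎

### B. Privacy against Charlie

We apply Lemma 1 to a shuffled copy of the data that is almost independent of the original. At first Alice and Bob use a long common key, which we shorten at the end.

**Shuffling.** Cut the data into $\nu=n/\lambda$ *words* of $\lambda=\lfloor\sqrt{\log n}\rfloor$ source pairs. If $\lambda$ does not divide $n$, Alice first draws the few missing pairs and sends Bob his halves. This affects neither the rates nor the conclusions below.

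Let $\mathcal A$ be the set of words of positive probability. It has $n^{o(1)}$ elements, each of probability $n^{-o(1)}$. Let $T=(T_w)_{w\in\mathcal A}$ be the histogram of the data words. By Hoeffding's inequality, except with probability $2|\mathcal A|e^{-2n^{0.2}}$,
$$|T_w-\nu p(w)|\le n^{0.6}\quad\text{for all }w.\tag{6}$$

Fix $w_0\in\mathcal A$. The key specifies a number $\Xi_w$ of dummy copies of each word. For $w\ne w_0$, these numbers are independent and uniform on $\{1,\dots,\lceil n^{0.7}\rceil\}$. The number $\Xi_{w_0}$ brings the total to $|\mathcal A|\lceil n^{0.7}\rceil=o(n)$. The key also specifies a uniform permutation $\pi$ of all the words, real and dummy. Each user appends its halves of the dummies and applies $\pi$.

The shuffled sequence is uniform among sequences with histogram $T+\Xi$. Its mutual information with the data is therefore at most
$$I(T+\Xi;T)\le\sum_{w\ne w_0}\big[H(T_w+\Xi_w)-H(\Xi_w)\big]=O(|\mathcal A|n^{-0.1})\to0,\tag{7}$$
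where the estimate uses (6).

Under (6), each word occurs at most $\nu p(w)(1+n^{-0.3+o(1)})$ times in the shuffled sequence. Reveal up to $n^{0.1}$ specified positions one at a time. At least $\nu$ words remain at every step. So, for large $n$,
$$\text{the law of these words is at most twice the i.i.d. law.}\tag{8}$$

**Stage 1.** Take the largest $n_k\le n^{0.1}$, so that $n_k=\Omega(n^{0.1})$. Cover the shuffled sequence by windows of $n_k$ symbols, disjoint except for the last, and run Lemma 1 on each. By (8), Charlie obtains all the shuffled $z$-words except with probability $n^{-\omega(1)}$. The transcript $\Gamma$ of this stage has a fixed length
$$\beta\le n(2a+2b+4h+3\varepsilon).$$
By (7), $I(\Gamma;X^n,Y^n)\to0$.

**Stage 2.** It remains to undo $\pi$. Call a $z$-word *rare* if its probability is below $2^{-\lambda(h+\varepsilon)}$. An i.i.d. word is rare with probability $2^{-\Omega(\lambda)}$.

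Charlie encodes each $z$-word in $\lambda(h+\varepsilon)+O(1)$ bits, using one common symbol for all rare words. He shares these codes between Alice and Bob. They undo $\pi$, discard the dummy positions, add the same fresh one-time pad, and return the results. Charlie receives a fresh sharing of the codes in their original order.

The rare words are delivered with $o(n)$ further bits. Put $s=\lceil\log n\rceil^3$, and divide the shuffled positions into buckets of size $s^2$. By (8), a bucket contains at least $\log n$ rare words with probability at most
$$2\big(s^22^{-\Omega(\lambda)}\big)^{\log n}=n^{-\omega(1)}.$$
For each bucket, Alice and Bob both know the $s\times s$ matrix whose entries are the original positions of its words, written in binary. Dummies and unused entries are given the value 0.

Charlie makes exactly $\lceil\log n\rceil$ queries per bucket. He makes one for each rare word, adding blank queries or dropping excess ones as needed. To query entry $(i,j)$, he shares the indicator vector of $i$, as in two-server information retrieval [21]. Each user XORs the matrix rows selected by its share. The two results XOR to row $i$.

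The three users now securely evaluate a Boolean circuit. Its inputs are these results and, from Charlie, the index $j$ and the rare word of each query. It forms the pairs (original position, rare word), and blanks those that come from dummies or blank queries. It sorts all the pairs and outputs the sorted list to Charlie.

There are $O(n\log n/s^2)$ queries. With Batcher's sorting network [22], each accounts for $O(s\log n+\log^3n)$ gates, so the circuit has size $O(n/\log n)$. By [1], three users can evaluate a Boolean circuit with $O(1)$ bits of communication per gate, in such a way that each user's view can be simulated exactly from its own input and output.

**Leakage.** For every value of the data and the key, Alice and Bob each receive only uniform bits and a simulable view. So they learn nothing.

Let $F$ consist of the reordered codes and the sorted list. Charlie's entire view can be simulated from $(\Gamma,F)$. Say that the protocol *fails* if Stage 1 errs or a query is dropped. If it does not fail, $F$ is a fixed function of $Z^n$ and determines $Z^n$. Failure has probability $n^{-\omega(1)}$, and $F$ has $O(n)$ bits. By Fano's inequality,
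$$I(M_3;X^n,Y^n|Z^n)\le I(\Gamma;X^n,Y^n)+H(F|Z^n)\to0.\tag{9}$$

**Shortening the key.** Draw a list of $L=2^{\beta+\lceil\varepsilon n\rceil}$ independent keys $(\Xi,\pi)$, and use a uniform element of the list as the key. For fixed data, let $\mu$ be the original law of $\Gamma$. The expected total variation distance between the new law and $\mu$ is at most
$$\tfrac12\sum_v\sqrt{\mu(v)/L}\le\tfrac12\sqrt{2^\beta/L}\le2^{-\varepsilon n/2}.$$
The expected failure probability is unchanged.

By Markov's inequality, there is a list for which both the failure probability and the distance averaged over the data are at most three times their expectations. Fix it as part of the protocol. The data and $\Gamma$ take $2^{O(n)}$ values, so $I(\Gamma;X^n,Y^n)$ changes by $o(1)$, and (9) still holds. Alice draws the list index and the pad and sends them to Bob.

**Rates.** Up to $O(\varepsilon)$, Stage 2 adds $2h$ to each of Charlie's links. Link 12 carries the index, of rate $2a+2b+4h$, and the pad, of rate $h$. Given the data, the whole transcript is determined by these two, Charlie's Stage 1 messages (rate $2h$), one share of the codes (rate $h$), and $o(n)$ further bits. This proves (1). ∎

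### C. Weak security and many sources

When a vanishing fraction of errors is allowed, one set of lists is enough. We combine it with random binning.

Write $H=H(X_1,\dots,X_m)$. Fix $\varepsilon>0$, and put
$$\delta=\frac{\varepsilon}{2m+2},\qquad R_i'=R_i+\varepsilon,\qquad r=H-\sum_iR_i'+\varepsilon.$$
Write $R'(B)=\sum_{i\in B}R'_i$. For a nonempty proper set $B$, the omniscience constraint for $B^c$ gives
$$H(X_B)\ge r+R'(B).\tag{10}$$

A line now consists of $K$ source tuples. Let $\mathcal T$ be the set of lines for which $-\frac1K\log p(\cdot)$ is within $\delta$ of the entropy for every subset of the sources and for the $z$-string. A group has $g=\lceil2^{Kr}\rceil$ lines.

User $i$ hashes its part of each line by a uniformly random function with $g\lceil2^{KR_i'}\rceil$ values. It sends the sorted list of hash values for each group. As in Lemma 1, this costs $KR_i'+O(1)$ bits per line.

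**Matching.** A *candidate* is an element of $\mathcal T$ whose $m$ hash values appear in the respective lists. It is *spurious* if it is not one of the group's lines. We claim that the expected number of spurious candidates is $o(g)$.

For a spurious candidate $x$, let $B_0$ be the set of users $i$ for which $x_i$ is not that user's part of any line. Assign each other user to a line in which its $x_i$ occurs. This partitions those users into proper subsets $B_1,\dots,B_q$ belonging to distinct lines. For fixed $x\in\mathcal T$, a given pattern of this kind has probability at most
$$2^{-KR'(B_0)}\prod_{j=1}^qg\,2^{-K(H(X_{B_j})-\delta)}.$$
The number of patterns is bounded, and $|\mathcal T|\le2^{K(H+\delta)}$. If $r>0$, then (10) bounds the expected count by $O(g\,2^{-K(\varepsilon-(m+1)\delta)})=o(g)$. If $r\le0$, then $g=1$ and $q\le1$. The cases $q=0$ and $q=1$ contribute at most $2^{K(r-\varepsilon+\delta)}$ and $O(2^{-K(\varepsilon-2\delta)})$, the latter by the constraint for $B_0$. This proves the claim.

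Charlie *accepts* a candidate if each of its hash values occurs once in its list and belongs to no other candidate. By (10), a line in $\mathcal T$ has its $i$th hash value repeated with probability at most $2^{-K(R_i'-\delta)}+2^{-KR_i'}=o(1)$. A line in $\mathcal T$ with no repeated value is accepted unless it shares a value with a spurious candidate. Each spurious candidate affects at most $m$ such lines. So the expected fraction of lines accepted is $1-o(1)$. Fix hash functions for which this holds.

**The protocol.** A block has $G=gt$ lines, where $t=\lceil2^{K(H+2\delta)}/g\rceil$. User 1 draws a uniform partition of the lines into $t$ labelled groups of size $g$. It sends the partition to the other data holders, using $\lceil\log t\rceil\le K(R+O(\varepsilon))$ bits per line. For each line it also deals an $m$-way sharing of the zero string of length $w=\lceil K(h+\delta)\rceil$.

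The data holders send their lists. For each accepted candidate, Charlie shares the $w$-bit index of its $z$-string among its $m$ list positions. All other positions get independent uniform strings. The data holders put these strings in the original order of the lines, add their shares of zero, and return them.

Let $F$ be the sequence of XORs. It contains the correct index for all but an expected $o(1)$ fraction of the lines. The rates are as claimed, since the zero sharings and Charlie's strings each use $(m-1+o(1))w$ random bits per line. Any proper subset of the data holders receives only uniform bits from Charlie, so it learns nothing.

The law of the lists depends on the data only through the histogram $T$ of the $G$ lines. Describe $T$ by giving the counts on $\mathcal T$ and listing the remaining lines. This gives
$$H(T)\le|\mathcal T|\log(G+1)+G+O\big(GK\,P(\mathcal T^c)\big)=o(GK).$$
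Charlie's strings depend on the data only through the lists, and the replies are a fresh sharing of $F$. His leakage is therefore at most $H(T)+H(F|Z^{GK})$, which is $o(GK)$ by Fano's inequality.

For general $n$, let $K$ grow slowly with $n$, treat the blocks independently, and ignore the $o(n)$ leftover symbols. ∎

## IV. Proof of Converse

We treat $m$ data holders and a weakly secure sequence of protocols. Fix $S$, and write $A=X_S$ and $B=X_{S^c}$. Let $C$ be the transcript of all links between $S$ and the other users, Charlie included.

**Lemma 2.** *If $f$ is reduced as a function of $(A,B)$, then $H(A^n|B^n,C)=o(n)$.*

*Proof.* We use the auxiliary variable $W_j=(C,A^{j-1},B_{j+1}^n)$, which is standard in interactive source coding [23]. By the chain rule,
$$H(A^n|B^n,C)\le\sum_jH(A_j|B_j,W_j).\tag{11}$$
By privacy against $S$,
$$\sum_jI(W_j;B_j|A_j)\le\sum_jI(C;B_j|A^n,B_{j+1}^n)=I(C;B^n|A^n)=o(n).\tag{12}$$

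The product property shows that $B^{j-1}$ and $A_j$ are independent given $(B_j,W_j)$. It also shows that $\hat Z^n$ and $A^n$ are independent given $(B^n,C)$. Hence $H(Z_j|B_j,W_j)\le H(Z_j|B^n,C)\le H(Z_j|\hat Z_j)$. Fano's inequality now gives
$$\sum_jH(Z_j|B_j,W_j)=o(n).\tag{13}$$

For a distribution $\mu$ on the support of $p$, define the continuous function
$$\psi(\mu)=D(\mu_{B|A}\,\|\,p_{B|A}\,|\,\mu_A)+H_\mu(Z|B).$$
Suppose $\psi(\mu)=0$. Then $\mu=\mu_A\,p_{B|A}$, and $B$ determines $Z$ under $\mu$. Since $f$ is reduced, no two points in the support of $\mu_A$ are compatible with a common value of $B$. So $H_\mu(A|B)=0$.

By compactness, for every $\varepsilon>0$ there is a constant $c$ such that $H_\mu(A|B)\le\varepsilon+c\,\psi(\mu)$ for all $\mu$. Apply this to the law of $(A_j,B_j)$ given $W_j$, average, and sum over $j$. By (11)–(13), $H(A^n|B^n,C)\le\varepsilon n+o(n)$. ∎

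Let $Q_i$ be the transcript between user $i$ and Charlie, and let $Q=(Q_1,\dots,Q_m)$. The pair $(Q_S,M_{S^c})$ contains $C$. Privacy against $S^c$ and Lemma 2 give
$$\begin{aligned}H(Q_S|Q_{S^c})&\ge I(A^n;Q_S|B^n,M_{S^c})\\&\geq H(A^n|B^n,M_{S^c})-H(A^n|B^n,C)\\&\ge nH(X_S|X_{S^c})-o(n).\end{aligned}\tag{14}$$
So the rates of Charlie's links lie in $\mathcal R_{CO}$.

By (14), the numbers $H(Q_i|Q_1,\dots,Q_{i-1})/n$ also satisfy the omniscience constraints up to $o(1)$. Hence $H(Q)\ge nR_{CO}-o(n)$. Privacy against Charlie gives
$$I(Q;X_1^n,\dots,X_m^n)\le nh+o(n).\tag{15}$$
Subtracting, we get $\rho\ge R_{CO}-h$. This proves Theorem 2(ii). For $m=2$ we have $R_{CO}=a+b$, so it also proves all of (3) except the bound on $R_{12}$.

For that bound, note that each message is generated from the earlier messages and at most one of $X^n$ and $Y^n$. Conditioning on it cannot increase their mutual information, so $I(X^n;Y^n|M)\le I(X^n;Y^n)$. With Lemma 2, this gives
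$$I(M;X^n,Y^n)\ge I(M;X^n|Y^n)+I(M;Y^n|X^n)\ge n(a+b)-o(n).$$
Using (15),
$$H(M_{12})\ge I(M_{12};X^n,Y^n|M_3)\ge n(a+b-h)-o(n).$$
Finally, for any $(p,f)$ we have $H(M_3)\ge I(Z^n;\hat Z^n)\ge nh-o(n)$. This completes the proof of Theorem 1. ∎

## Appendix: A Single Instance Can Cost Exponentially More

We prove Theorem 3. Let $\pi_1,\dots,\pi_D$ be permutations of $\{1,\dots,N\}$. Let $X$ and $\Theta$ be independent and uniform on $\{1,\dots,N\}$ and $\{1,\dots,D\}$, and put $Y=\pi_\Theta(X)$. Then $Y$ is also independent of $\Theta$, and $a,b\le\log D$. Let $f(x,y)$ be the parity of the least $\theta$ with $\pi_\theta(x)=y$, and define it arbitrarily off the support.

Without privacy this problem is easy. Alice's values can be coloured with $D^2$ colours so that her colour and $Y$ determine $X$.

We choose the permutations at random, independently and uniformly. The next lemma is a first-moment entropy inequality of the kind used for random regular graphs in [24].

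**Lemma 3.** *Fix $D$ and $q$. With probability tending to 1 as $N\to\infty$, the permutations have the following property. Whenever $A$ and $B$ are obtained from $X$ and $Y$ by independent channels, with output alphabets $\mathcal A$ and $\mathcal B$ of size at most $q$,*
$$I(A;B|\Theta)\le\frac{\log|\mathcal A|+\log|\mathcal B|+1}{D}.$$

*Proof.* First fix deterministic labellings $A(x)$ and $B(y)$. Under a uniform permutation $\pi$, the pairs $(A(x),B(\pi(x)))$ have a given joint type $\tau$ with probability at most $(N+1)^{2q}2^{-NI(\tau)}$. Here $I(\tau)$ is the mutual information of $\tau$, and the bound is the usual estimate for type classes. Summing over $D$-tuples of types,
$$P\big(D\,I(A;B|\Theta)>\log(|\mathcal A||\mathcal B|)+\tfrac12\big)\le N^{O(1)}(|\mathcal A||\mathcal B|)^{-N}2^{-N/2}.$$
A union bound covers all $(|\mathcal A||\mathcal B|)^N$ labellings and all alphabet sizes.

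Given channels, draw all the labels independently from them. For each $\theta$, each entry of the joint type has the correct mean and variance at most $1/N$. So some labelling has all entries within $q\sqrt{D/N}$ of their means. Uniform continuity of mutual information completes the proof. ∎

Put $d=\lfloor\sqrt D/20\rfloor$, $J=2d$ and $q=2^{d\,2^{J+1}}$. The probability that $Z$ differs from the parity of $\Theta$ has expectation at most $D/N$. Fix $N$ and permutations for which this probability is at most $0.01$ and the conclusion of Lemma 3 holds.

Consider a protocol with error at most $1/4$ that always sends at most $\sqrt D/50$ bits. For large $D$, the views $U=M_1$ and $V=M_2$ each take at most $2^d$ values. Together they contain Charlie's view, so Fano's inequality gives
$$I(U,V;\Theta)\ge1-H_2(0.26)\geq0.17,\tag{16}$$
where $H_2$ is the binary entropy function.

We also have
$$I(U,V;X,Y)\le I(U;X)+I(V;Y).\tag{17}$$
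To see this, expand the left side message by message and use the product property. Charlie's messages contribute zero. Let $E$ be a message of Alice, let $M^-$ be all the earlier messages, and let $U^-$ be those she has seen. The contribution of $E$ is
$$H(E|M^-)-H(E|X,U^-)\le I(E;X|U^-).$$
These terms sum to at most $I(U;X)$. Bob's messages are treated in the same way.

Suppose that such protocols exist with arbitrarily small leakage to Alice and Bob. By compactness, there is a conditional law of $(U,V)$ given $(X,Y)$, on alphabets of size $2^d$, that satisfies (16), (17) and the Markov chains
$$U-X-(Y,\Theta),\qquad V-Y-(X,\Theta).$$
We show that this is impossible. Since $\Theta$ is independent of $X$, and also of $Y$,
$$I(U,V;X,Y|\Theta)=I(U;X)+I(V;Y)-I(U;V|\Theta)+I(U;V|X,Y).$$
Also $I(U,V;\Theta)=I(U,V;X,Y)-I(U,V;X,Y|\Theta)$. So (17) yields
$$I(U,V;\Theta)\le I(U;V|\Theta)-I(U;V|X,Y).\tag{18}$$

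Lemma 3 does not apply to $U$ and $V$, because they may be dependent given $(X,Y)$. We get around this by conditioning on additional samples, as in [25], [26], and doubling their number at each step.

Given $(X,Y,\Theta)$, draw $U_1,U_2,\dots$ from $P_{U|X}$ and $V_1,V_2,\dots$ from $P_{V|Y}$, independently of one another and of $(U,V)$. Define
$$G(s,t)=I(U;V|\Theta,U^s,V^t),\qquad\Phi(s,t)=I(U^s;V^t|\Theta).$$
The function $\Phi$ is nondecreasing in each argument. By Lemma 3, $\Phi(s,s)\le3sd/D$ for $1\le s\le2^{J+1}$. For $s\le s'$, the chain rule gives
$$\begin{aligned}G(s,t)-G(s',t)&\le I(V;U^{s'}|\Theta,U^s,V^t)\\&\le I(V;U^{s'}|\Theta,V^t)\\&=\Phi(s',t+1)-\Phi(s',t).\end{aligned}\tag{19}$$
The last step uses privacy against Bob, which allows $V$ to be replaced by $V_{t+1}$. The symmetric inequality holds for an increase in $t$.

For $0\le j\le J$, choose $s_j$ and $t_j$ independently and uniformly from $\{2^j-1,\dots,2^{j+1}-2\}$. In particular $s_0=t_0=0$. Move from $(s_j,t_j)$ to $(s_{j+1},t_j)$, and then to $(s_{j+1},t_{j+1})$. The bound (19) telescopes when averaged over $t_j$, and its symmetric form telescopes when averaged over $s_{j+1}$. The expected decrease of $G$ in these two moves is therefore at most
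$$(2^{-j}+2^{-j-1})\,\Phi(2^{j+2},2^{j+2})\le18d/D.$$
Summing over $j<J$,
$$I(U;V|\Theta)\le\mathbb E\,G(s_J,t_J)+18dJ/D.\tag{20}$$

For any $s$ and $t$,
$$\begin{aligned}G(s,t)&\le H(U|U^s)+H(V|V^t)-H(U,V|X,Y)\\&=I(U;V|X,Y)+I(U;X|U^s)+I(V;Y|V^t).\end{aligned}$$
The type of $U^s$ is a sufficient statistic for $X$, so $I(X;U^s)\le2^d\log(s+1)$. Since $I(U;X|U^s)=I(X;U^{s+1})-I(X;U^s)$, its average over $s=s_J$ is at most $2^{d-J}(J+1)$. The same holds for $V$. Combining this with (18) and (20),
$$I(U,V;\Theta)\le\frac{36d^2}{D}+\frac{2(2d+1)}{2^d}<0.1$$
for large $D$. This contradicts (16), so the required $\varepsilon_D>0$ exists. ∎
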